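# THE EXPONENTIAL COST OF MONOTONE KERNELS IN LEADING-EIGENVECTOR CLUSTERING OF TWO GAUSSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much a monotone inner-product kernel can achieve in spectral clustering of the balanced mixture of $\mathcal N(0,I_p\pm\Delta)$, where $\operatorname{tr}\Delta=0$ and $\|\Delta\|\le p^{-1/5}$. Let $u=2p/(\operatorname{tr}\Delta^2)^2$ tend to infinity, with $u$ and the logarithm of the sample size $n$ below a small power of $p$. A non-monotone kernel clusters almost all points from $up\log^2p$ samples. In contrast, if $n\le pe^{(1-\varepsilon)u}$, then for every non-trivial nondecreasing kernel, however tuned to $n$, $p$ and $\Delta$, any fixed number of leading eigenvectors of the centered zero-diagonal affinity matrix are asymptotically orthogonal to the labels. The same holds for the normalized Laplacian under a degree condition. A threshold kernel succeeds with $e^{(1+\varepsilon)u}p\log p$ samples. For $n$ proportional to $p$ and a fixed kernel profile, we also find the sharp large-$u$ constant.

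***Index Terms*—** Spectral clustering, monotone kernels, lower bounds, random matrix theory, Gaussian mixture models

## 1. INTRODUCTION

Spectral clustering usually starts from an affinity that grows with the similarity of two samples. Building on [2, 3], Kusmenko and Couillet [1] analyzed the affinities $f(\langle x_i,x_j\rangle/p)$ for Gaussian mixtures. Their case study has covariances $I_p\pm\Delta$ and a sigmoid kernel. There $\Delta$ acts through the product of $\frac1p\operatorname{tr}\Delta^2$ and $f''(0)/f'(0)$, which suggests that a steeper sigmoid can make up for a smaller $\Delta$. We ask how far this improvement goes when every monotone kernel is allowed.

For $n\asymp p$, separations $\operatorname{tr}\Delta^2\asymp\sqrt p$ are within reach of kernels with $f'(0)=0$ [4]; see also [5] for concentric mixtures. The closest earlier work is that of Liao and Couillet [7], who derive a spiked model for a fixed kernel profile in the scaling of Cheng and Singer [6]. Threshold graphs have been studied for uniform data [8] and for mixtures separated by their means [9, 10]. That geometric eigenvectors can outrank cluster eigenvectors was observed in [11]. We know of no earlier lower bound covering all monotone kernels.

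Our results hold under Assumption 1 below and are stated in terms of $u=2p/(\operatorname{tr}\Delta^2)^2$.

- If $u\to\infty$ and $n\le pe^{(1-\varepsilon)u}$, the leading eigenvectors fail for every monotone kernel (Theorem 3). For the centered affinity matrix the kernel may be discontinuous, sparse or heavy-tailed. For the normalized Laplacian we add a degree condition.
- A threshold kernel matches the exponent once $u\gg\log\log p$, while a non-monotone kernel needs only $up\log^2p$ samples (Theorem 4). When $u$ is a small power of $p$, monotonicity thus raises the sample size from polynomial to exponential in a power of $p$.
- For $n\asymp p$ and fixed profiles, the best monotone kernel has critical ratio $n/p\sim 2\sqrt\pi\,e^{u-1}/\sqrt u$ for large $u$. The quadratic kernel has critical ratio $u$ (Theorem 5).

The reason is that a monotone kernel has a linear component, whose eigenvectors compete with the labels. The labels win only if the kernel rises about $\sqrt{2u}$ standard deviations into the tail, and only a fraction of about $e^{-u}$ of the pairs lie there.

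*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\mathbb 1$ is the all-ones vector, and $P=I_n-\frac1n\mathbb 1\mathbb 1^T$. The variable $\xi$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. The Stieltjes transform of $\nu$ is $\int(z-x)^{-1}d\nu(x)$. Constants $c,C>0$ may change between lines. Limits of random quantities are in probability.

## 2. SYSTEM MODEL

Let $y_1,\dots,y_n$ be uniform signs and $g_1,\dots,g_n\sim\mathcal N(0,I_p)$, all independent. We observe $x_i=(I_p+y_i\Delta)^{1/2}g_i$, with $\Delta$ symmetric. Put
$$\delta:=\tfrac1p\operatorname{tr}\Delta^2,\qquad u:=\frac{2}{p\delta^2}.$$

**Assumption 1.** *As $n,p\to\infty$, we have $\operatorname{tr}\Delta=0$, $\|\Delta\|\le p^{-1/5}$, $\liminf u>0$, and $u+\log n\le p^{c_0}$, where $c_0>0$ is a sufficiently small absolute constant.*

An example is $\Delta=\sqrt\delta\operatorname{diag}(I_{p/2},-I_{p/2})$, the shape used in [1]. We write $\eta$ for any quantity of order $(\log n)^Cp^{-c}$ with absolute exponents. Finitely many such bounds occur, and $c_0$ is chosen so that all satisfy $\eta\sqrt u\to0$.

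Let $F(t):=f(t/\sqrt p)$ be the profile of the kernel, and set
$$t_{ij}:=\langle x_i,x_j\rangle/\sqrt p,\qquad A_{ij}:=F(t_{ij})\quad(i\ne j),\qquad A_{ii}:=0 .$$
Unlike [1], we remove the diagonal, as in [6, 7], and we do not recenter the data, whose mean is zero. The profile is deterministic but may depend on $n$, $p$ and $\Delta$. With $d=A\mathbb 1$ and $D=\operatorname{diag}(d)$, we study
$$H:=PAP,\qquad L':=D^{-1/2}\Big(A-\frac{dd^T}{\mathbb 1^Td}\Big)D^{-1/2}.$$
Up to a scalar, $L'$ is the normalized Laplacian in the form used in [1].

The trivial eigenvectors, $\mathbb 1$ and $D^{1/2}\mathbb 1$ respectively, are disregarded. For either matrix, let $\Pi_k$ project onto the remaining eigenvectors whose eigenvalue is at least the $k$-th largest. Their alignment with the label vector $y$ is
$$Y_k:=\tfrac1n\|\Pi_ky\|^2 .$$

We call $F$ *monotone* if it is nondecreasing and not constant on $|t|\le\sqrt{3\log n}$. The second requirement only excludes kernels that give all but $O(\sqrt n)$ samples identical affinities. We call $F$ *regular* if it is also bounded and nonnegative, with
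$$n\operatorname{Var}F(\xi)\ge(\sup F-\inf F)^2\log^2n. \tag{1}$$
For a sparse threshold graph, (1) asks for an average degree of about $\log^2n$ or more. Clipping $F$ outside $|t|\le3\sqrt{\log n}$ leaves $A$ unchanged with high probability. After clipping, the kernels of [1] with $f(0),f'(0)>0$ are regular.

## 3. MAIN RESULTS

We first approximate the affinity matrix by a spiked model, uniformly over monotone kernels. We then locate $y$ in its spectrum and compare it with its competitors.

Take $\Delta$ diagonal and fix $k\ge0$. For two samples $\omega=(g,y)$ and $\omega'=(g',y')$, define
$$t=\frac{g^TB_{y,y'}g'}{\sqrt p},\qquad t_0=\frac{g^TB_0g'}{\sqrt p},$$
where $B_{y,y'}=((I+y\Delta)(I+y'\Delta))^{1/2}$ and $B_0=\operatorname{diag}(0_k,I_{p-k})$. Thus $t_0$ ignores the labels and the first $k$ coordinates. For a symmetric function $\kappa(\omega,\omega')$, let $[\kappa]$ be the matrix $(\kappa(\omega_i,\omega_j))$ with zero diagonal, let $\|\kappa\|_{\rm op}$ be the norm of its integral operator, and put
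$$\kappa^\circ:=\kappa-\mathbb E[\kappa|\omega]-\mathbb E[\kappa|\omega']+\mathbb E\kappa .$$

Let $\chi_\theta(t):=1\{t>\theta\}-1\{\theta<0\}$. Outside a countable set, $F=F(0-)+\int\chi_\theta\,dF(\theta)$. The constant shifts all non-trivial eigenvalues of $H$ equally, so we drop it from $H$, though not from $L'$. Define $\theta_1<\theta_2$ by
$$\bar\Phi(\theta_1)=n^{-1}\log^4n,\qquad\bar\Phi(\theta_2)=n^{-7/4}.$$
Let $F_1$ and $F_2$ be the parts of the integral over $|\theta|\le\theta_1$ and $\theta_1<|\theta|\le\theta_2$, and let $\bar F=F_1+F_2$. The noise level, the linear eigenvalue and the label eigenvalue are
$$\sigma:=\big(n\mathbb E\bar F(\xi)^2\big)^{1/2},\qquad \ell:=\frac n{\sqrt p}\int\varphi\,d\bar F,\qquad s:=\frac{n\delta}2\int\theta\varphi(\theta)\,d\bar F(\theta).$$
With $b:=\sup|\bar F|$, monotonicity gives
$$\sup|F_1|\le\sigma/\log^2n,\qquad b\le n^{3/8}\sigma,\qquad |s|\le C\ell\sqrt{\log n}. \tag{2}$$

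Call $\omega$ *typical* if $|\|g\|^2/p-1|\le p^{-1/5}$ and the first $k$ coordinates of $g$ have squared norm at most $p^{3/5}$. This fails with probability at most $Ce^{-cp^{3/5}}$, which is smaller than every power of $1/n$. By (2), atypical samples contribute negligibly to all moments below.

Given a typical $\omega$ and $y'$, the pair $(t,t_0)$ is centered Gaussian. Its variances are $1+O(p^{-1/5})$, and $\operatorname{Var}(t-t_0)=O(p^{-2/5})$. Hence, for $|\theta|\le3\sqrt{\log n}$,
$$\mathbb E\big[|\chi_\theta(t)|\,\big|\,\omega\big]=(1+\eta)\bar\Phi(|\theta|),\qquad \mathbb P\big(\chi_\theta(t)\ne\chi_\theta(t_0)\,\big|\,\omega\big)\le\eta\bar\Phi(|\theta|). \tag{3}$$
The second bound holds because disagreement forces $|t_0-\theta|\le p^{-1/10}$ or $|t-t_0|>p^{-1/10}$. Expanding squares as double integrals over thresholds of equal sign gives
$$n\mathbb E[\bar F(t)^2|\omega]=(1+\eta)\sigma^2,\qquad n\mathbb E[(F_j(t)-F_j(t_0))^2|\omega]\le\eta\sigma^2\quad(j=1,2). \tag{4}$$
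The equalities in (3) and (4) also hold for $t_0$.

The next lemma describes the operator of a single step. Its error is relative, even far in the tail.

**Lemma 1.** *Uniformly in $|\theta|\le\theta_2$,*
$$\Big\|\chi_\theta(t)^\circ-\varphi(\theta)\Big(\frac{\langle g,g'\rangle}{\sqrt p}+\frac{\theta\delta}2yy'\Big)\Big\|_{\rm op}+\big\|\chi_\theta(t_0)^\circ-\varphi(\theta)t_0\big\|_{\rm op}\le\frac{\eta\varphi(\theta)}{\sqrt p}.$$
*Moreover, $\mathbb E[\chi_\theta(t)|\omega]$ has standard deviation at most $(\log n)^C\varphi(\theta)/\sqrt p$.*

*Proof.* Let $\beta=\theta+1+iw$ if $\theta\ge0$, and $\beta=\theta-1+iw$ otherwise. We use the Laplace inversion
$$\chi_\theta(t)=\frac1{2\pi}\int_{\mathbb R}e^{\beta(t-\theta)}\frac{dw}\beta .$$
Let $B$ be one of $B_{y,y'}$ or $B_0$, and put $\epsilon_j=\beta B_{jj}/\sqrt p$. The operator $J$ with kernel $\exp(\beta g^TBg'/\sqrt p)$ is the tensor product of the one-dimensional operators $J_j$ with kernels $e^{\epsilon_j\xi\xi'}$. A Gaussian integral gives
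$$\|J_j\|^4\le\operatorname{tr}(J_jJ_j^*)^2=\big(1-4(\operatorname{Re}\epsilon_j)^2\big)^{-1/2}\big(1+4(\operatorname{Im}\epsilon_j)^2\big)^{-1/2}.$$
Thus $\|J\|\le n^C(1+w^2/p)^{-(p-k)/8}$. This justifies the inversion in operator norm. It also bounds the contribution of $|w|>p^{1/5}$ by $n^Ce^{-cp^{2/5}}$, which is negligible.

Let $|w|\le p^{1/5}$ and $\epsilon=|\beta|/\sqrt p$. Split each one-dimensional space into constants and mean-zero functions. By the exponential series, $(1-\epsilon_j^2)^{1/2}J_j$ has the following blocks:

- exactly $1$ on the constants;
- $\frac12\epsilon_j^2(\xi^2-1)+O(\epsilon^3)$ and its transpose between the two parts;
- $\epsilon_j\xi\xi'+O(\epsilon^2)$ on the mean-zero functions.

The tensor product has blocks indexed by pairs $S,S'\subset\{1,\dots,p\}$, with norms at most $(C\epsilon^2)^{|S\triangle S'|}(C\epsilon)^{|S\cap S'|}$. Group them by $(i,j,l)=(|S\setminus S'|,|S'\setminus S|,|S\cap S'|)$. In a group, each $S$ has at most $2^{i+l}p^j$ partners and each $S'$ at most $2^{j+l}p^i$. By Schur's test the group has norm at most $(C|\beta|^2/\sqrt p)^{i+j+l}$. The groups with $i+j+l\ge2$ therefore sum to $O(|\beta|^4/p)$.

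With $q_B(g)=g^TB^2g-\operatorname{tr}B^2$, we obtain, in operator norm,
$$J=e^{\beta^2\operatorname{tr}B^2/(2p)}\Big(1+\frac{\beta g^TBg'}{\sqrt p}+\frac{\beta^2}{2p}\big(q_B(g)+q_B(g')\big)+O(|\beta|^4/p)\Big),$$
where $1$ is the constant kernel. Now $\frac1p\operatorname{tr}B_{y,y'}^2=1+\delta yy'$ and $\|B_{y,y'}-I\|\le Cp^{-1/5}$. Hence
$$e^{\beta t}=e^{\beta^2/2}\Big(1+\frac{\beta\langle g,g'\rangle}{\sqrt p}+\frac{\beta^2\delta}2yy'+\frac{\beta^2}{2p}\big(q_I(g)+q_I(g')\big)+O(|\beta|^4p^{-7/10})\Big).$$
Double centering removes the constant and the $q_I$ terms. The case of $t_0$ is the same, with $B_0$ retained and no label term.

Finally, $|e^{\beta^2/2-\beta\theta}|=e^{(1-\theta^2-w^2)/2}$, and $\frac1{2\pi}\int\beta^je^{\beta^2/2-\beta\theta}dw=\theta^j\varphi(\theta)$ for $j=0,1$. Integration gives the first claim. The second follows because all non-constant terms in the last bracket have norm $O(|\beta|^4/\sqrt p)$. ∎

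We pass from operators to matrices by decoupling, an approach used for kernel matrices in [12]. Let $(\omega_j')$ be an independent copy of the sample, and define a norm by $\varrho(\kappa)^2:=\mathbb E\max_i\sum_j\kappa(\omega_i,\omega'_j)^2$.

**Lemma 2.** $\mathbb E\|[\kappa]\|\le C\big(n\|\kappa\|_{\rm op}+\varrho(\kappa)\sqrt{\log n}\big)$.

*Proof.* The decoupling inequality [13, Theorem 3.1.1] gives $\mathbb E\|[\kappa]\|\le C\mathbb E\|Z\|$, where $Z_{ij}=\kappa(\omega_i,\omega_j')$. For $n$ independent vectors in a Hilbert space, symmetrization and Rudelson's lemma [14], applied in their span, give
$$\mathbb E\Big\|\sum v_i\otimes v_i\Big\|\le2\Big\|\sum\mathbb Ev_i\otimes v_i\Big\|+C\log n\;\mathbb E\max\|v_i\|^2 .$$
Apply this to the rows of $Z$, conditionally on $(\omega_j')$. We get $\mathbb E\|Z\|^2\le2n\mathbb E\|\Sigma\|+C\varrho^2\log n$, where $\Sigma$ is the Gram matrix of the functions $\kappa(\cdot,\omega_j')$. Applying it again to these functions, with Jensen's inequality, gives $\mathbb E\|\Sigma\|\le2n\|\kappa\|_{\rm op}^2+C\varrho^2(\log n)/n$. ∎

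If $|\kappa|\le b'$ and $n\mathbb E[\kappa^2|\omega]\le\sigma'^2$ for typical $\omega$, Bernstein's inequality gives
$$\varrho(\kappa^\circ)\le C\big(\sigma'+b'\sqrt{\log n}\big). \tag{5}$$

Let $\zeta_r\in\mathbb R^n$ collect the $r$-th coordinates of $g_1,\dots,g_n$, and put
$$M:=[\bar F(t)^\circ],\quad M_0:=[\bar F(t_0)^\circ],\quad U:=\tfrac1{\sqrt n}[y,\zeta_1,\dots,\zeta_k],\quad\Theta:=\operatorname{diag}(s,\ell I_k).$$
Note that $U$ is independent of $M_0$.

**Theorem 1.** *Under Assumption 1, let $F$ be monotone, scaled so that $\sigma+\ell=O(1)$. Then $\|M\|=O_P((1+b)\log n)$ and*
$$M=M_0+U\Theta U^T+N_1+N_2,$$
*where $\|N_1\|\to0$ and $\sup_{\|v\|_\infty\le1}\|N_2v\|=O_P(\eta\sqrt n)$.*

*Proof.* Integrating Lemma 1 against $d\bar F$ gives $n\|\bar F(t)^\circ\|_{\rm op}\le C\ell+|s|$. The bound on $\|M\|$ then follows from Lemma 2, (2), (4) and (5).

By Cauchy–Schwarz, the contribution $np^{-1/2}\mathbb E[\xi F_2(\xi)]$ of $F_2$ to $\ell$ is at most $C\sigma p^{-1/2}\log^{5/2}n$. Its contribution to $s$ is then also $\eta$. Lemma 1 therefore shows that
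$$\kappa_1:=\big(F_1(t)-F_1(t_0)\big)^\circ-\frac snyy'-\frac\ell n\,g^T(I-B_0)g'$$
satisfies $n\|\kappa_1\|_{\rm op}\le\eta$. By (2), (4) and (5),
$$\varrho(\kappa_1)\le\eta+C\log^{-3/2}n+C\sqrt{(\log n)/n}.$$
So $\|[\kappa_1]\|\to0$ by Lemma 2. We let $N_1$ be $[\kappa_1]$ minus the diagonal of $U\Theta U^T$, which also tends to zero.

It remains to bound $N_2=[\kappa_2^\circ]$, where $\kappa_2=F_2(t)-F_2(t_0)$. For typical $\omega$, (3) gives $\mathbb P(\kappa_2\ne0|\omega)\le Cn^{-1}\log^4n$. With (4) and Cauchy–Schwarz, this yields $n\mathbb E[|\kappa_2|\,|\omega]\le\eta$. Hence
$$\mathbb E\Big(\sum_j|(N_2)_{ij}|\Big)^2\le n\mathbb E(\kappa_2^\circ)^2+n^2\mathbb E\big(\mathbb E[|\kappa_2^\circ|\,|\omega]\big)^2\le\eta .$$
Summing over $i$ completes the proof. ∎

The entries removed by clipping may be arbitrarily large, so we use test vectors that avoid them. Let $\mathcal S$ be the set of $i$ with $|t_{ij}|>\theta_2$ for some $j\neq i$. By (3), $|\mathcal S|=O_P(n^{1/4})$. Let $\mathcal V$ be the space of vectors orthogonal to $\mathbb 1$ that vanish on $\mathcal S$.

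We have $[\bar F(t)]=M+h\mathbb 1^T+\mathbb 1h^T-2\operatorname{diag}(h)$ for a vector $h$ with $\|h\|_\infty=O_P(\sigma/\sqrt n)$. Therefore
$$\|Hv-PMv\|=O_P(\sigma/\sqrt n)\|v\|\qquad\text{uniformly in }v\in\mathcal V. \tag{6}$$
This yields the familiar finite-rank perturbation formula [15] without any bound on $\|H\|$.

**Theorem 2.** *In Theorem 1, suppose also that $b$ is bounded and that $s$ and $\ell$ converge, to limits denoted by the same letters. Suppose the eigenvalue distribution of $M_0$ converges to a law $\nu$ with Stieltjes transform $m$. Then, for non-real $z$,*
$$U^T(z-H)^{-1}U\to\operatorname{diag}\Big(\frac{m}{1-sm},\ \frac m{1-\ell m}I_k\Big). \tag{7}$$
*If $F$ is regular, (7) also holds for $L'$ after an increasing affine change of its non-trivial eigenvalues.*

*Proof.* Let $W=(z-M_0)^{-1}U$. The entries of $\sqrt nU$ are independent, standardized, subgaussian and independent of $M_0$. Hence
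$$U^TW\to mI,\qquad\max|W_{ir}|=O_P\big(\sqrt{(\log n)/n}\big),\qquad\mathbb 1^TW=O_P(1).$$
Theorem 1 gives $(z-M)W=U(I-m\Theta)+o_P(1)$. The projection $W'$ of $W$ onto $\mathcal V$ satisfies $\|W-W'\|=O_P(n^{-3/8}\sqrt{\log n})$. By (6), the bound on $\|M\|$, and $\|PU-U\|\to0$,
$$(z-H)W'=U(I-m\Theta)+o_P(1).$$
Multiplying by $U^T(z-H)^{-1}$ proves (7).

Now let $F$ be regular. Put $R=\sup F-\inf F$, $c_F=F(0-)$ and $\bar d=(n-1)\mathbb EF(\xi)$. Since $c_F$ is a median of $F(\xi)$, we have $c_F\le2\mathbb EF(\xi)$ and
$$\sigma^2/2\le n\operatorname{Var}F(\xi)\le\sigma^2+2n^{-3/4}R^2 .$$
Thus (1) gives $b\le R\le2\sigma/\log n$. As $\operatorname{Var}F(\xi)\le R\,\mathbb EF(\xi)$, it follows that $\bar d\ge c\sigma\log n$. By (3) and Bernstein's inequality, with high probability,
$$\max_i|d_i-\bar d|\le C\sigma\sqrt{\log n}+\eta\,n\mathbb E|\bar F(\xi)|,\qquad n\mathbb E|\bar F(\xi)|\le C\min(\bar d,\sigma\sqrt n).$$
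Hence $\tilde D=D/\bar d$ satisfies $(1+c_F)\|\tilde D-I\|\to0$.

The standard deviation of $n\mathbb E[\bar F(t)|\omega]$ is at most $\eta\bar d$ by (3), and at most $(\log n)^C\ell$ by Lemma 1. Multiplying these bounds gives
$$\|Pd\|^2/\mathbb 1^Td=O_P(\sigma^2/\bar d+\eta\ell)\to0 .$$
We have the exact identity $\bar dL'=\tilde D^{-1/2}(H-c_FP-Pdd^TP/\mathbb 1^Td)\tilde D^{-1/2}$. If $P_D$ projects onto the orthogonal complement of $D^{1/2}\mathbb 1$, it follows that
$$\big\|\bar dL'+c_FP_D-\tilde D^{-1/2}H\tilde D^{-1/2}\big\|\to0. \tag{8}$$
The resolvent of $\tilde D^{-1/2}H\tilde D^{-1/2}$ is $\tilde D^{1/2}(z\tilde D-H)^{-1}\tilde D^{1/2}$. It differs from $(z-H)^{-1}$ by $o_P(1)$ in norm, so (7) carries over. ∎

The next inequality says that a monotone kernel can favor the labels over the linear term only by adding noise.

**Lemma 3.** *For $r>1$ put $r_0=r-1/r$. Every nondecreasing $F$ of at most exponential growth satisfies*
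$$\int\theta\varphi(\theta)\,dF\le r_0\int\varphi\,dF+e_r\sqrt{\operatorname{Var}F(\xi)},$$
*where*
$$e_r^2:=\frac{\varphi(r)}{r\Phi(r_0)}\int_0^\infty w^2\Big(1+\frac{w+1}{r^2}\Big)^2e^{-w-w^2/(2r^2)}dw\ \sim\ \frac{2\varphi(r)}r\quad(r\to\infty).$$

*Proof.* Let $q(t)=(t-r)(t+1/r)$ and $\Psi(\theta)=(\theta-r_0)\varphi(\theta)$. Then $\Psi'=-q\varphi$. So $\Psi$ is negative below $r_0$ and increasing on $[r_0,r]$. With $F_+=(F-F(r_0-))_+$, Fubini's theorem gives
$$\int\Psi\,dF\le\int_{\theta\ge r_0}\Psi(\max(\theta,r))\,dF=\mathbb E\big[F_+(\xi)q(\xi)1\{\xi>r\}\big].$$
Since $F_+$ is a $1$-Lipschitz function of $F$ and vanishes below $r_0$,
$$\operatorname{Var}F(\xi)\ge\operatorname{Var}F_+(\xi)\ge\Phi(r_0)\,\mathbb EF_+(\xi)^2 .$$
Apply Cauchy–Schwarz and substitute $\xi=r+w/r$. ∎

**Theorem 3 (lower bound).** *Let Assumption 1 hold with $u\to\infty$. Fix $\varepsilon\in(0,1)$ and $k\ge1$, and suppose $n\le pe^{(1-\varepsilon)u}$. Then $Y_k\to0$ for $H$, for every sequence of monotone kernels. If the kernels are regular, then $Y_k\to0$ for $L'$ as well.*

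*Proof.* Scale $F$ so that $\sigma+\ell=1$. Apply Lemma 3 to $\bar F(t)$ and to $-\bar F(-t)$, with $r=\sqrt{(2-\varepsilon)u}$. Since $\delta\sqrt p/2=1/\sqrt{2u}$,
$$|s|\le\frac r{\sqrt{2u}}\,\ell+e_r\sqrt{\frac n{2up}}\,\sigma\le\sqrt{1-\varepsilon/2}\;\ell+o(1). \tag{9}$$

It suffices to find, in every subsequence, a further one along which $Y_k\to0$. By (4), $\mathbb E\operatorname{tr}M_0^2=O(n)$, so the mean eigenvalue distributions of $M_0$ are tight. Changing one sample changes $M_0$ by rank at most two, so the distributions concentrate by the bounded differences inequality. We may thus assume that they converge to a deterministic $\nu$, that $s$ and $\ell$ converge, and that $b$ is bounded or tends to infinity. For regular kernels $b$ is bounded, as shown above.

*Case 1: $b\to\infty$.* Call a pair extreme if $|t_{ij}|>\theta_2$. We count configurations of typical samples using (3).

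- The expected number of two extreme pairs sharing a sample is $O(n^{-1/2})$.
- The expected number of two disjoint extreme pairs joined by a pair with $|t_{ij}|>\theta_1$ is $O(n^{-1/2}\log^4n)$.
- For each sign, the number of extreme pairs has mean of order $n^{1/4}$ and variance $O(n^{1/4})$.

With high probability there are therefore $k+1$ disjoint pairs with $|A_{ij}|\ge b$, and by (2) all other entries among their samples are at most $1$ in modulus. By interlacing, the $k$-th non-trivial eigenvalue of $H$ is at least $b-2k-2$.

Let $v$ be the projection of $y/\sqrt n$ onto $\mathcal V$, so that $\|v-y/\sqrt n\|=O_P(n^{-3/8})$. Theorem 1 and $\mathbb E\|M_0y\|^2=\mathbb E\operatorname{tr}M_0^2$ give $\|My\|=O_P(\sqrt n)$. Then (6) gives $\|Hv\|=O_P(1)+o_P(b)$. Hence $\|\Pi_kv\|\le\|Hv\|/(b-2k-2)\to0$.

*Case 2: $b$ is bounded.* The argument uses $H$ only through (7), so it also covers $L'$. Let $\mu_a$ be the probability measure with Stieltjes transform $m_a=m/(1-am)$, and let $E_*=\sup\operatorname{supp}\mu_\ell$.

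Fix $E<E_*$. By (7), the spectral projector of $(E,\infty)$, compressed to the span of $\zeta_1,\dots,\zeta_k$, is bounded below by a positive constant with high probability. These vectors are asymptotically orthogonal to the trivial eigenvector. So the $k$-th non-trivial eigenvalue exceeds $E$, and
$$Y_k\le\mu_s([E,\infty))+o_P(1).$$
Let $E\uparrow E_*$. If $E_*=\infty$ we are done. Otherwise we must show that $\mu_s([E_*,\infty))=0$.

Suppose first that $\ell>0$ in the limit. Then $s<\ell$ by (9). On $(E_*,\infty)$ the function $m_\ell$ is positive, and
$$1/m_s=1/m_\ell+\ell-s .$$
So $m_s$ extends analytically to this interval, where it is real and bounded by $1/(\ell-s)$. This excludes both mass beyond $E_*$ and an atom at $E_*$.

Suppose next that $\ell=0$ in the limit. Then $s=0$, $\sigma\to1$ and $\mu_s=\mu_\ell=\nu$. Assume, for a contradiction, that $\nu(\{E_*\})=3a>0$. Choose $\gamma>0$ so small that
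$$\lambda_{\max}\begin{pmatrix}E_*-\gamma&\sqrt{a/8}\\ \sqrt{a/8}&0\end{pmatrix}\ge E_*+2\gamma. \tag{10}$$
For $(1-a)n\le j<n$, let $M^{(j)}$ be the leading $j\times j$ minor of $M_0$, and let $v_j\in\mathbb R^j$ be the column that extends it. Let $Q_j$ be the spectral projector of $M^{(j)}$ for $[E_*-\gamma,E_*+\gamma]$. By interlacing, its rank is at least $an$ with high probability.

Put $\kappa=\bar F(t_0)^\circ$ and $\Sigma=\mathbb E[v_jv_j^T|\omega_1,\dots,\omega_j]$. For typical $\omega$, zero is a conditional median of $\bar F(t_0)$, so its conditional variance is at least half its conditional second moment. Its conditional mean varies by at most $\eta/\sqrt n$, by (3). Hence (4) gives $\Sigma_{ii}\ge1/(3n)$ for typical $\omega_i$. For $i\ne l$, Lemma 1 gives
$$\mathbb E\Sigma_{il}^2\le\|\kappa\|_{\rm op}^2\,\mathbb E\kappa^2=o(n^{-3}).$$
By Cauchy–Schwarz, the off-diagonal entries contribute $o(1)$ to $\mathbb E\operatorname{tr}Q_j\Sigma$. Thus $\mathbb E\|Q_jv_j\|^2\ge a/4$. Since $b$ is bounded, $\mathbb E\|v_j\|^4\le C$. By the Paley–Zygmund inequality, $\|Q_jv_j\|^2\ge a/8$ with probability at least $c$.

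Let $\psi(x)=(x-E_*-\gamma)_+$. For symmetric $Z$, $\operatorname{tr}\psi(Z)$ is the maximum of $\operatorname{tr}Q(Z-E_*-\gamma)$ over projectors $Q$. Hence $\operatorname{tr}\psi(M^{(j)})$ is nondecreasing in $j$.

On the event above, (10) gives a unit vector with Rayleigh quotient at least $E_*+2\gamma$ in the span of $Q_jv_j$ and the new coordinate. This vector is orthogonal to the eigenvectors of $M^{(j)}$ with eigenvalue above $E_*+\gamma$. So the trace increases by at least $\gamma$. Summing over $j$ gives $\mathbb E\operatorname{tr}\psi(M_0)\ge ca\gamma n$. But the second moment bound gives $\frac1n\mathbb E\operatorname{tr}\psi(M_0)\to\int\psi\,d\nu=0$, a contradiction. ∎

**Theorem 4 (upper bounds).** *Let Assumption 1 hold with $u\to\infty$, and fix $\varepsilon>0$. Then $Y_1\to1$, for both $H$ and $L'$, in each of the following cases:*

*(i) $F(t)=1\{t>\sqrt{(2+\varepsilon)u}\}$ and $n\ge e^{(1+\varepsilon)u}p\log p$;*

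*(ii) $F(t)=1\{|t|>1\}$ and $n\ge up\log^2p$.*

*The signs of the leading eigenvector then recover all but $o(n)$ labels, up to a global sign.*

*Proof.* (i) Let $\theta=\sqrt{(2+\varepsilon)u}$. Then $\sigma^2=n\bar\Phi(\theta)\ge\log^4n$, so $F=\bar F$ is regular. Since $(\log n)/n$ decreases,
$$\frac s\ell=\sqrt{1+\varepsilon/2},\qquad\frac{\sigma^2\log n}{\ell^2}\le Ce^{\theta^2/2}\,\frac{p\log n}n\to0 .$$
Apply Lemmas 1 and 2 to $F(t)^\circ-\frac\ell n\langle g,g'\rangle-\frac snyy'$. Its norm $\varrho$ is $O(\sigma)$, by (5) and $\ell\sqrt{p/n}\le\sigma$. With $G=[g_1,\dots,g_n]$ we obtain
$$H=P\Big(\frac\ell nG^TG+\frac snyy^T\Big)P+o_P(\ell).$$
Here $\|G^TG/n\|\to1$ and $\|Gy\|/n\to0$. So $y/\sqrt n$ is an approximate eigenvector with eigenvalue $s$, and the second eigenvalue is at most $\ell(1+o_P(1))$. This proves the claim for $H$, and (8) transfers it to $L'$.

(ii) Here $F=\chi_1-\chi_{-1}$, so the linear terms in Lemma 1 cancel and $s=n\delta\varphi(1)\asymp n/\sqrt{up}$. Lemma 2 gives
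$$\Big\|H-\frac snPyy^TP\Big\|=O_P\big(\eta n/\sqrt p+\sqrt{n\log n}\big)=o_P(s).$$
For $L'$, we have $\bar d\asymp n$ and $\|\tilde D-I\|\to0$. By Lemma 1, $\|Pd\|^2/\mathbb 1^Td=O_P(1+(\log n)^Cn/p)=o_P(s)$. The identity preceding (8), with $c_F=0$, completes the proof. ∎

The kernel in (i) is a limit of sigmoids $\frac12(1+\tanh)$ of increasing steepness. For $u\gg\log\log p$, the family used in [1] therefore already reaches the optimal exponent among monotone kernels.

## 4. SPECIAL CASE

In the proportional regime of [1], the cost can be computed with its constant. Let $n/p\to\alpha\in(0,\infty)$, let $u$ be fixed, and put $\tau=\sqrt{2u}$. Let $F$ be a fixed, nonconstant, nondecreasing profile of at most exponential growth. Define
$$a_1:=\int\varphi\,dF,\qquad a_2:=\int\theta\varphi(\theta)\,dF,\qquad V:=\operatorname{Var}F(\xi),$$
$$\alpha_F:=\tau^2\Big(\frac{a_1^2}{(a_2-\tau a_1)^2}+\frac{V-a_1^2}{a_2^2}\Big)\quad\text{if }a_2>\tau a_1,$$
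and $\alpha_F:=\infty$ otherwise. Part (i) below is a spiked-model calculation in the line of [7]. The new content is the optimization in part (ii).

**Theorem 5.** *Let Assumption 1 hold in this regime.*

*(i) Let $E_+$ be the right edge of the limiting eigenvalue distribution of $H/\sqrt n$. The spectral measure of $H/\sqrt n$ in the direction $y/\sqrt n$ converges to a law that gives $[E_+,\infty)$ the mass $(1-\alpha_F/\alpha)_+$.*

*(ii) The infimum over all such profiles satisfies*
$$\inf_F\alpha_F\sim\frac{2\sqrt\pi}e\,\frac{e^u}{\sqrt u}\qquad(u\to\infty).$$
*It is attained asymptotically by shifted rectifiers $F(t)=(t-r)_+$.*

*Proof.* (i) Apply Theorem 2 with $k=0$ to $F/\sqrt n$. Then $b\to0$, $\ell\to\sqrt\alpha\,a_1$ and $s\to\sqrt\alpha\,a_2/\tau$. Clipping and double centering do not affect the limiting eigenvalue distribution. By Cheng and Singer [6], this limit exists and its Stieltjes transform solves
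$$z=Z(m):=\frac1m+\frac{a_1^2m}{1-\ell m}+(V-a_1^2)m .$$
On $(0,1/\ell)$ the function $Z$ is strictly convex and diverges at both ends. Let $m_*$ be its minimizer. A Stieltjes transform is singular at the top of its support, so $E_+=Z(m_*)$, and $m$ is the decreasing inverse branch on $(E_+,\infty)$.

If $sm_*\le1$, then $m/(1-sm)$ has no pole beyond $E_+$ and at most an inverse square root singularity at $E_+$. The mass is then zero. The opposite condition $sm_*>1$ means $s>\ell$ and $Z'(1/s)<0$. In that case there is one pole, at $Z(1/s)$, with residue
$$-\frac{Z'(1/s)}{s^2}=1-\frac{a_1^2}{(s-\ell)^2}-\frac{V-a_1^2}{s^2}=1-\frac{\alpha_F}\alpha .$$

(ii) If $\alpha_F<\infty$, then $\alpha_F\ge\tau^2V/a_2^2$ and $a_1<a_2/\tau$. Lemma 3 gives $a_2(1-r_0/\tau)\le e_r\sqrt V$. Therefore
$$\alpha_F\ge(\tau-r_0)^2/e_r^2\qquad\text{whenever }0<r_0<\tau. \tag{11}$$
Take $r=\tau-1/\tau$. Then $\tau-r_0\sim2/\tau$ and $e_r^2\sim2e\varphi(\tau)/\tau$. The bound is thus asymptotic to $2/(e\tau\varphi(\tau))$, which is the claimed expression.

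Conversely, let $F(t)=(t-r)_+$ with $r=\tau-1/\tau+1/\tau^2$. Then $a_1=\bar\Phi(r)$, $a_2=\varphi(r)$ and $V-a_1^2\sim2\varphi(r)/r^3$. Also $a_2/a_1=r+1/r+O(r^{-3})$, so $a_2/a_1-\tau\sim\tau^{-2}$. The first term of $\alpha_F$ is therefore $O(\tau^6)$. The second is asymptotic to $2/(r\varphi(r))\sim2/(e\tau\varphi(\tau))$. ∎

The approximation in Theorem 1 is linear in $F$. The proof of (i) therefore also covers $F(t)=t^2$, a difference of two monotone profiles. There $a_1=0$ and $a_2=V=2$, so $\alpha_F=u$.

The gap is large already for moderate $u$. At $u=10$, the quadratic kernel has an informative isolated eigenvalue to the right of the bulk once $\alpha>10$. In (11), take $r=4.25$ and bound the integral in Lemma 3 by $2+16/r^2+38/r^4$. This shows that every fixed monotone profile needs $\alpha>6000$.

## 5. CONCLUSIONS

Tuning a monotone kernel carries the covariance example of [1] down to separations $\operatorname{tr}\Delta^2$ of order $\sqrt p$. Below that scale, under Assumption 1, the sample size needed by the leading eigenvectors grows exponentially in $2p/(\operatorname{tr}\Delta^2)^2$. Treating large negative inner products as similarity makes this dependence linear, up to logarithms.

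The lower bound concerns a fixed number of leading eigenvectors and does not restrict the rest of the spectrum. It does not cover data-dependent affinities such as nearest-neighbor graphs, or normalized Laplacians of kernels that are not regular.
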